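# Autocorrelation times of energy level functions: a general lower bound and its limits in the low temperature Ising model

Claude

*Autonomous unpublished manuscript*

**Summary.** Gaudron and Trouvé showed that, on a fixed finite state space with one ground state, the largest energy barrier can be read from the integrated autocorrelation times of the level functions of the energy. We determine how large the state space $E$ may be for this principle to hold. For reversible chains with a unique most likely state, the level functions give the exponential order of the relaxation time whenever $\ln|E|=o(\beta)$, where $\beta$ is the inverse temperature. This condition cannot be weakened. For the Metropolis dynamics of the Ising model on an $L\times L$ torus, with a field $0<b<1$ such that $2/b\notin\mathbb N$, we compute the exponent of the slowest level function as $\beta\to\infty$, uniformly over all large $L$. With time counted in sweeps, it falls from the nucleation barrier $\Gamma$ to $2-b$ when $L$ is of order $\sqrt\beta$, and then to $0$ when $L$ is of order $\beta/\ln\beta$. Beyond the second threshold, every monotone function of the energy (every function, if $b$ is rational) has an autocorrelation time of at most $1+o(1)$ sweeps.

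*Mathematics Subject Classification:* 60J10, 60K35, 65C05, 82C20

*Keywords:* Autocorrelation time – Energy levels – Ising model – Metastability

## 1. Introduction

Let $Q$ be an irreducible Markov kernel on a finite set $E$, with invariant probability $\mu$, and let $(X_k)$ be the stationary chain. The integrated autocorrelation time of a non constant function $h$ is

$$\rho_{\mathrm{int},h}=\lim_{n\to\infty}\frac{\operatorname{Var}\big(h(X_0)+\dots+h(X_{n-1})\big)}{2n\operatorname{Var}_\mu(h)} .$$

Gaudron and Trouvé [7] studied this quantity for chains with rare transitions, when $E$ is fixed and $\beta\to\infty$. Suppose that the energy $U$ has a single ground state, and let $H^*$ be the highest barrier that must be climbed to reach it. They found that $\rho_{\mathrm{int},U}$ is in general much smaller than $e^{\beta H^*}$. On the other hand, the level functions $U_\lambda=1_{U\ge\lambda}$ always reveal the barrier. By their Corollary 2,

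$$\rho_{\mathrm{lev}}=\max_\lambda\rho_{\mathrm{int},U_\lambda}$$

is of order $e^{\beta H^*}$. Here the maximum is over the non constant $U_\lambda$.

This is an attractive principle for simulation, since it detects the slowest mode without any knowledge of where the traps are. However, its constants depend on $E$. We ask how far it extends when $E$ grows.

Theorem 1 is a lower bound on $\rho_{\mathrm{lev}}$ at any temperature, for every chain with a unique most likely state. In the reversible case it shows that $\rho_{\mathrm{lev}}+\frac12$ and the relaxation time have the same exponential order as long as $\ln|E|=o(\beta)$.

Our main result, Theorem 2, shows that this is the exact limit and describes what happens beyond it in the standard model of metastability. Consider the Ising model on an $L\times L$ torus, with a field $0<b<1$ such that $2/b\notin\mathbb N$. The ground state is unique, and $H^*$ is the nucleation barrier $\Gamma$ for all large $L$ [12]. We prove that, as $\beta\to\infty$ and uniformly in $L\ge L_0$,

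$$\frac1\beta\ln\frac{\rho_{\mathrm{lev}}}{L^2}=\max\Big\{\Gamma-s\,\frac{L^2}{\beta},\ \ 2-b-\frac{2+2b}{4+b}\,\frac{L\ln L}{\beta},\ \ 0\Big\}+o(1), \tag{1}$$

where $s>0$ is the microcanonical entropy at energy $b$ per site. Thus the level functions first give the right barrier, then a wrong one, and finally none.

The reason is that a trap contributes its lifetime multiplied by its share of its energy level. The all minus configuration has depth $\Gamma$, but it shares its level with about $e^{sL^2}$ configurations. A minus strip winding around the torus has depth only $2-b$. It lies on a much less crowded level, and so it stays visible in larger volumes.

The estimates of [7] are not uniform in $E$, and we use variational arguments instead. The main difficulty is the upper bound, which must hold for all levels, however unlikely. For $L\le\beta^2$ we iterate a map that lowers the energy by a bounded number of spin flips. For $L\ge\beta^2$ we compare the chain with a dynamics that deletes whole clusters. In both cases, counting estimates show that the configurations on which the argument is costly form a small part of every level.

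Section 2 contains the definitions. The two theorems are stated in sections 3 and 4 and proved in section 5. The geometric lemmas are in appendix A and the counting lemmas in appendix B.

The closest earlier result is Corollary 2 of [7], and we know of no version of it for growing state spaces. Bovier, den Hollander and Spitoni [2] obtained sharp nucleation times in large volumes; these are hitting times from metastable initial laws. Jiang, Leng and Lin [9] give examples in which the energy itself decorrelates much faster than the chain mixes, for instance because it does not distinguish symmetric wells. Matsui Smola [11] studies what finite lists of diagnostics can miss. In our example no symmetry hides the trap, and all level functions are treated at once.

Several tools are borrowed. Path bounds for low temperature chains go back to Holley and Stroock [8]. The moves in Lemma 7 are those of Neves and Schonmann [12], and the set in Lemma 1 is a restricted ensemble in the sense of [3]. The cluster dynamics is due to Fernández, Ferrari and Garcia [6]. Chen et al. [5] compared it with single spin dynamics, with a polynomial loss, for clusters of logarithmic size. We need a loss of $1+o(1)$ for all clusters of fewer than $L$ sites, and we obtain it with an argument of Aizenman and Lebowitz [1].

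## 2. Definitions and basic estimates

**Notation 1.** Scalar products and norms are those of $L^2(\mu)$. We set

$$\bar h=h-\mu(h),\qquad \mathcal E(\phi)=\langle\phi,(I-Q)\phi\rangle,\qquad m(h)=\langle\bar h,(I-Q)^{-1}\bar h\rangle .$$

Then $m$ is a non negative quadratic form, and $\rho_{\mathrm{int},h}+\frac12=m(h)/\|\bar h\|^2$.

Given a state $o$, let $E'=E\setminus\{o\}$. Let $G(x,y)$ be the mean number of visits to $y$, starting from $x$, before hitting $o$.

If $Q$ is reversible, its relaxation time is $t_{\mathrm{rel}}=\sup_\phi\|\bar\phi\|^2/\mathcal E(\phi)$, and the Cauchy–Schwarz inequality for $\mathcal E$ gives

$$m(h)=\sup_\phi\frac{\langle\bar h,\phi\rangle^2}{\mathcal E(\phi)},\qquad \langle1_A,G1_A\rangle\ge\frac{\mu(B)^2}{\mathcal E(1_B)}\quad(\emptyset\ne B\subset A\subset E'). \tag{2}$$

**Definition 1.** Fix $0<b<1$ with $2/b\notin\mathbb N$. Let $\Lambda=(\mathbb Z/L\mathbb Z)^2$ and $N=L^2$. An Ising configuration is identified with its set $x\subset\Lambda$ of minus spins. Its energy is

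$$U(x)=|\partial x|+b|x|,$$

where $\partial x$ is the set of edges joining $x$ to its complement. We write $o=\emptyset$ for the ground state and $\ominus=\Lambda$ for the all minus configuration.

For $t\in\mathbb R$, let $Z(t)=\sum_xe^{-tU(x)}$ and $\mu_t=e^{-tU}/Z(t)$. The Metropolis chain chooses a uniform site and flips it with probability $e^{-\beta(\Delta U)^+}$. A *sweep* is $N$ steps. The chain is reversible for $\mu=\mu_\beta$, and

$$\mathcal E(\phi)=\frac1N\sum_{\{x,y\}:\,|x\triangle y|=1}\min(\mu(x),\mu(y))\,(\phi(x)-\phi(y))^2 .$$

**Notation 2.** We set

$$\ell=\lceil2/b\rceil,\qquad n_c=\ell(\ell-1)+1,\qquad \Gamma=4\ell-bn_c,\qquad \alpha=4+b,\qquad \kappa=\frac{2+2b}{\alpha}.$$

Throughout, $L\ge L_0(b)$ and $\beta$ is large. The positive constants $c,C$ may depend on $b$ and on fixed auxiliary parameters, but never on $L$ or $\beta$. We fix a regular array of $\lfloor L/3\rfloor^2\ge N/10$ disjoint $3\times3$ squares, called *blocks*.

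Removing from $x$ a site with $k$ plus neighbours changes $U$ by $4-2k-b$. Adding a site with $k$ minus neighbours changes it by $4-2k+b$. Every flip therefore changes $U$ by at least $b$ and at most $5$ in absolute value. A configuration is *stable* if no flip lowers its energy.

The connected components of $x$ are its *clusters*, and $U$ is additive over them. We denote by $\iota(x)$ the number of one site clusters. We denote by $\Omega$ the set of configurations whose clusters all have fewer than $L$ sites.

The letter $\gamma$ always stands for a non empty connected set. It is a cluster with probability at most $e^{-\beta U(\gamma)}$. At most $16^k$ connected sets of size $k$ contain a given site $v$, and $|\partial\gamma|\ge4$ unless $\gamma=\Lambda$. Hence, for $t$ at least some constant $t_1$,

$$\sum_{\gamma\ni v}|\gamma|e^{-tU(\gamma)}\le Ce^{-t\alpha},\qquad \sum_{|\gamma|\ge L}e^{-tU(\gamma)}\le N2^{-L}. \tag{3}$$

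**Definition 2.** Let $p(t)=\lim_{L\to\infty}N^{-1}\ln Z(t)$. For $0<\xi<2+b/2$, define

$$S(\xi)=\inf_{t\in\mathbb R}\,(t\xi+p(t)),\qquad\text{and put } s=S(b).$$

The empty and the checkerboard configurations show that $t\xi+p(t)\ge|t|\min(\xi,2+b/2-\xi)$, while $p(0)=\ln2$. So the infimum is attained, and the minimizers stay bounded when $\xi$ ranges over a compact set. The function $S$ is positive and concave, hence continuous.

We use the following classical form of the equivalence of ensembles [10]: for $0<\xi<2+b/2$ and $\varepsilon>0$,

$$\liminf_{L\to\infty}\frac1N\ln\#\{x:\ |U(x)/N-\xi|<\varepsilon\}\ge S(\xi). \tag{4}$$

## 3. Level functions at any temperature

In this section $Q$ is any irreducible kernel, and level functions refer to $U=-\ln\mu$. For a Metropolis chain they are the level functions of the energy. For the general families of [7], they may be more numerous than those of the virtual energy used there.

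**Theorem 1.** *Assume that $|E|\ge2$ and that $\mu$ has a unique maximum $o$. Then*

$$\rho_{\mathrm{lev}}+\frac12\ \ge\ \frac{\mu(o)}{|E|-1}\sum_{x\ne o}G(x,x).$$

*Equality holds if $\mu$ is constant on $E'$ and there are no transitions between distinct points of $E'$. If $Q$ is reversible, the sum is at least $t_{\mathrm{rel}}$.*

The proof is in section 5.1. Since $\mu(o)\ge1/|E|$, we obtain the following.

**Corollary 1.** *For a reversible chain with a unique most likely state,*

$$|E|^{-2}\,t_{\mathrm{rel}}\le\rho_{\mathrm{lev}}+\tfrac12\le t_{\mathrm{rel}} .$$

*For a family of such chains with $\ln|E|=o(\beta)$, we thus have $\ln(\rho_{\mathrm{lev}}+\frac12)=\ln t_{\mathrm{rel}}+o(\beta)$.*

## 4. The Ising model at low temperature

**Notation 3.** Let $\mathcal H$ be the set of non constant functions $g(U)$, where $g$ is arbitrary if $b$ is rational and monotone if $b$ is irrational. Put $\rho_{\mathrm{en}}=\sup_{h\in\mathcal H}\rho_{\mathrm{int},h}$, so that $\rho_{\mathrm{lev}}\le\rho_{\mathrm{en}}$. Let $\Phi(\beta,L)$ be the maximum in (1).

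**Theorem 2.** *Let $0<b<1$ and $2/b\notin\mathbb N$. There exist $L_0$ and $c>0$ such that the following holds for the Metropolis chain as $\beta\to\infty$, uniformly in $L\ge L_0$.*

(i) *$t_{\mathrm{rel}}\ge ce^{\beta\Gamma}$.*

(ii) *Both $\beta^{-1}\ln(\rho_{\mathrm{lev}}/N)$ and $\beta^{-1}\ln(\rho_{\mathrm{en}}/N)$ are equal to $\Phi(\beta,L)+o(1)$.*

(iii) *For each fixed $\varepsilon>0$, if $\kappa L\ln L\ge(2-b+\varepsilon)\beta$, then*

$$cN\le\rho_{\mathrm{lev}}\le\rho_{\mathrm{en}}\le(1+o(1))N .$$

Part (i) is a classical type of estimate (see [2, 3]) and is included for comparison. The lower bounds are proved in section 5.2, and the upper bounds in sections 5.3 and 5.4. No upper bound on $L$ is assumed.

**Corollary 2.** *Under the assumptions of Theorem 2, let $L=L(\beta)\ge L_0$ satisfy $\ln L=o(\beta)$. Then $\beta^{-1}\ln\rho_{\mathrm{lev}}$ tends to $H^*=\Gamma$ if and only if $L^2=o(\beta)$. It tends to $2-b$ if $\beta=o(L^2)$ and $L\ln L=o(\beta)$. It tends to $0$ if $\beta=o(L\ln L)$.*

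Here $\ln|E|=L^2\ln2$. Consequently the hypothesis $\ln|E|=o(\beta)$ of Corollary 1 cannot be replaced by $\ln|E|\le a\beta$, however small $a>0$ is.

## 5. Proofs of the theorems

### 5.1. The general lower bound

Let $r=\rho_{\mathrm{lev}}+\frac12$. Let $A=\{U\ge\lambda\}$ be a non empty level set contained in $E'$, and put $a=\mu(A)$. Since the maximum of $\mu$ is unique, $E'$ is itself a level set.

The function $g=1_A-(a/\mu(o))1_{\{o\}}$ is centred. It agrees with the centred function $(I-Q)G1_A$ on $E'$, hence everywhere. Therefore $m(g)=\langle1_A,G1_A\rangle$.

Up to a constant, $g$ equals $1_A+(a/\mu(o))1_{E'}$. The triangle inequality for $\sqrt m$ and the Cauchy–Schwarz inequality in $\mathbb R^2$ give

$$\sqrt{m(g)}\le\sqrt{ra}\,\Big(\sqrt{1-a}+\sqrt a\,\sqrt{\tfrac{1-\mu(o)}{\mu(o)}}\Big)\le\sqrt{\frac{ra}{\mu(o)}} .$$

We have proved that

$$\mu(o)\,\langle1_A,G1_A\rangle\le r\,\mu(A). \tag{5}$$

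Dropping the off-diagonal terms of $G$, we get

$$\sum_x1_A(x)\,\mu(x)\big(\mu(o)G(x,x)-r\big)\le0 .$$

The function $1_{E'}/\mu$ is a non negative combination of the indicators $1_A$. Hence $\sum_{x\ne o}(\mu(o)G(x,x)-r)\le0$, which is the required inequality.

In the stated equality case, $E'$ is the only level set and $G$ is diagonal, so every step is an equality. Finally, if $Q$ is reversible, then $G$ is self-adjoint and positive on the functions vanishing at $o$. This gives $\|\bar\phi\|^2\le\|\phi-\phi(o)\|^2\le\operatorname{tr}(G)\,\mathcal E(\phi)$, and Theorem 1 is proved. ∎

### 5.2. Lower bounds for the Ising model

Let $\mathcal R$ be the set of configurations in which every connected component of plus spins has fewer than $n_c$ sites.

**Lemma 1.** *We have $\ominus\in\mathcal R\subset\{U\ge bN\}$, $\mu(\mathcal R)\le\frac12$ and $\mathcal E(1_{\mathcal R})\le Ce^{-\beta\Gamma}\mu(\mathcal R)$.*

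*Proof.* For $|D|<L$, let $J(D)=|\partial D|-b|D|$. If $D$ meets $r_1$ rows and $r_2$ columns, then $|\partial D|\ge2(r_1+r_2)$ and $r_1r_2\ge|D|$. Thus $J(D)\ge\Gamma$ when $|D|=n_c$. In general $J(D)\ge f(|D|)$, where

$$f(k)=4\sqrt k-bk=4/b-b(\sqrt k-2/b)^2 .$$

Put $n=n_c-1$. Since $|\sqrt n-2/b|<1<2/b-1$, we have $f(n)\ge f(1)>0$. By concavity, $f(k)\ge f(1)+\sigma(k-1)$ on $[1,n]$, where $\sigma=(f(n)-f(1))/(n-1)$ belongs to $[0,f(1)]$. In particular $U\ge bN$ on $\mathcal R$. Moreover, if $k_1,\dots,k_j\in[1,n]$ have sum at least $n+1$, then $j\ge2$ and

$$\sum_if(k_i)\ge2(f(1)-\sigma)+\sigma(n+1)=f(1)+f(n)\ge\Gamma. \tag{6}$$

A transition leaving $\mathcal R$ goes from some $x$ to $x'=x\setminus\{v\}$. Let $D$ be the plus component of $v$ in $x'$, so that $n_c\le|D|\le4n_c$. Let $y=x\cup D$, which belongs to $\mathcal R$. Then

$$U(x')=U(y)+J(D),\qquad U(x)=U(y)+J(D\setminus\{v\}).$$

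If $|D|=n_c$, then $J(D)\ge\Gamma$. Otherwise $J(D\setminus\{v\})\ge\Gamma$ by (6). In both cases $\min(\mu(x),\mu(x'))\le e^{-\beta\Gamma}\mu(y)$. Given $y$, there are at most $CN$ choices of $(v,D)$. This proves the bound on $\mathcal E(1_{\mathcal R})$.

Finally, every $x\in\mathcal R$ meets a given $\ell\times\ell$ square, so $\mu(\mathcal R)\le Ce^{-\beta\alpha}$ by (3). ∎

Part (i) of Theorem 2 follows by taking $\phi=1_{\mathcal R}$ in the definition of $t_{\mathrm{rel}}$.

**Lemma 2.** *We have $\rho_{\mathrm{lev}}\ge cN$.*

*Proof.* Let $M=Ne^{-\beta\alpha}$ and $h=1_{U\ge\mu(U)}$. By (3),

$$\|\bar h\|^2\le\mu(E')\le C\min(M,1),\qquad \mathcal E(U)\le\frac{25}N\sum_x\mu(x)|x|\le\frac{CM}N .$$

Call the centre of a block free if its four neighbours are plus. By (3) and Markov's inequality, with probability at least $\frac12$ there are $n\ge N/20$ free centres. Given all the other spins, $U$ is then a constant plus $\alpha Y$, where $Y$ is binomial with parameters $n$ and $1/(1+e^{\beta\alpha})$.

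Let $Y'$ be an independent copy of $Y$. Then $Y-Y'$ has variance $\sigma^2\ge cM$ and fourth moment at most $\sigma^2+3\sigma^4$. By Hölder's inequality, for every real $a$,

$$2\,\mathbb E|Y-a|\ge\mathbb E|Y-Y'|\ge\tfrac12\min(\sigma^2,\sigma).$$

Hence $\langle\bar h,U\rangle=\frac12\mu(|\bar U|)\ge c\min(M,\sqrt M)$. Taking $\phi=U$ in (2) gives $\rho_{\mathrm{int},h}+\frac12\ge cN$. The term $\frac12$ is absorbed by enlarging $L_0$. ∎

We now prove the lower bound in (ii). If $L\ge\beta^2$, then $\Phi=0$ and Lemma 2 suffices. Let $L\le\beta^2$, so that $\ln N=o(\beta)$ and $\mu(o)\to1$. For every configuration $z$ and every $t\le\beta$,

$$\frac{\mu(U\ge U(z))}{\mu(z)}\le e^{tU(z)}Z(t). \tag{7}$$

First apply (5) and (2) with $A=\{U\ge bN\}$ and $B=\mathcal R$. In (7), take $z=\ominus$ and let $t$ be a minimizer for $S(b)$. For each $\varepsilon>0$, Lemma 1 gives

$$\rho_{\mathrm{lev}}+\tfrac12\ge ce^{\beta\Gamma}\frac{\mu(\ominus)}{\mu(A)}\ge c_\varepsilon\, e^{\beta\Gamma-(1+\varepsilon)sN}.$$

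This bound is needed only when $sN\le\beta\Gamma$, and then $\varepsilon sN\le\varepsilon\beta\Gamma$.

Next let $z$ consist of two adjacent rows. Its energy is $(2+2b)L$, and every flip raises it by at least $2-b$. Take $A=\{U\ge U(z)\}$, $B=\{z\}$ and $t=\max(t_1,\alpha^{-1}\ln L)$. By (3),

$$\ln Z(t)\le\sum_\gamma e^{-tU(\gamma)}\le CL .$$

Therefore $\rho_{\mathrm{lev}}+\frac12\ge c\exp(\beta(2-b)-\kappa L\ln L-CL)$. This bound is needed only when $\kappa L\ln L\le2\beta$, and then $L=o(\beta)$. Together with Lemma 2, these two bounds give the lower bound in (ii).

### 5.3. Upper bound for $L\le\beta^2$

**Notation 4.** Put $\eta=0$ if $b$ is rational. Otherwise fix $\eta\in(0,1)$, which will be taken small. Let

$$W(u)=\#\{x:\ u\le U(x)\le u+\eta\},\qquad \pi(B)=\max_{u\in U(E)}\frac{\#\{x\in B:\ U(x)=u\}}{W(u)} .$$

Thus $\pi(B)\le1$ measures the largest share that $B$ has of an energy level.

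Given an integer $K$, let $B_1$ be the set of $x$ for which some stable $z\ne o$ satisfies $|x\triangle z|\le K$ and $U(z)\le U(x)$. Let $B_2=\{x:|x\triangle\ominus|\le K\}$. We write $\Gamma_1=2-b$ and $\Gamma_2=\Gamma$.

**Lemma 3.** *Let $h=g(U)$. If $b$ is irrational, assume that $g$ is non negative and non decreasing. Then, for every $B\subset E$,*

$$\|h1_B\|^2\le(N+1)^2e^{\beta\eta}\,\pi(B)\,\|h\|^2 .$$

*Proof.* The energy takes at most $(N+1)^2$ values. The contribution of a value $u$ to the left hand side is at most $\pi(B)g(u)^2W(u)e^{-\beta u}/Z(\beta)$. This is at most $\pi(B)e^{\beta\eta}\|h\|^2$. ∎

**Lemma 4.** *There is a constant $K$ such that, for $L\le\beta^2$, for every $h$, and for every $\phi$ with $\phi(o)=0$ and $\mathcal E(\phi)=1$,*

$$|\langle h,\phi\rangle|\le(1+o(1))\sqrt N\,\|h\|+\beta^C\sum_{j=1,2}e^{\beta\Gamma_j/2}\|h1_{B_j}\| .$$

*Proof.* Lemma 7 attaches to each $x\ne o$ a path of at most $K_0$ flips, ending at a point $Tx$ with $U(Tx)\le U(x)-\delta$. Put $To=o$, and let $\mathsf T\psi=\psi\circ T$ on functions vanishing at $o$. Each point has at most $(N+1)^{K_0}$ preimages, so

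$$\|\mathsf T\|^2\le(N+1)^{K_0}e^{-\beta\delta}\le e^{-\beta\delta/2}.$$

Write $\phi-\mathsf T\phi=\psi_0+\psi_1+\psi_2$. The three terms are the restrictions to the unstable configurations, to the stable ones other than $o$ and $\ominus$, and to $\ominus$.

For unstable $x$ the path is one downhill flip, so $\|\psi_0\|^2\le N$. For $j=1,2$ the path rises by at most $\Gamma_j$, and each transition belongs to at most $(N+1)^{K_0}$ paths. The Cauchy–Schwarz inequality along the paths gives $\|\psi_j\|^2\le\beta^Ce^{\beta\Gamma_j}$.

Now expand

$$\phi=\sum_{k\ge0}\mathsf T^k(\psi_0+\psi_1+\psi_2).$$

The terms containing $\psi_0$ have total norm at most $(1+o(1))\sqrt N$. Fix an integer $K_1>2\Gamma/\delta$. The terms with $j\in\{1,2\}$ and $k\ge K_1$ have total norm $o(1)$. For $k<K_1$, the function $\mathsf T^k\psi_j$ has norm at most $\|\psi_j\|$, and it vanishes outside $B_j$ if $K=K_0K_1$. The lemma follows. ∎

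Let $h\in\mathcal H$. We may assume that $h(o)=0$ and, if $b$ is irrational, that $h$ is non decreasing in $U$. For $\phi$ as in Lemma 4, Lemmas 3 and 4 give $|\langle h,\phi\rangle|\le\Theta\|h\|$, where

$$\Theta=(1+o(1))\sqrt N+\beta^C\sum_{j=1,2}\big(e^{\beta(\Gamma_j+\eta)}\pi(B_j)\big)^{1/2}. \tag{8}$$

The same bound applies to $1_{E'}$. We also have

$$\langle\bar h,\phi\rangle=\langle h,\phi\rangle-\mu(h)\langle1_{E'},\phi\rangle,\qquad \mu(h)^2\le\mu(E')\|h\|^2,\qquad \mu(E')=o(1).$$

Hence (2) yields $\rho_{\mathrm{en}}\le(1+o(1))\Theta^2$.

Put $a_1=\kappa L\ln L$ and $a_2=sN$. By Lemma 12 (iii), for each $\varepsilon'\in(0,1)$ we have $\pi(B_j)\le C_{\varepsilon'}e^{-(1-\varepsilon')a_j}$ for all $L\ge L_0$. Moreover,

$$\beta\Gamma_j-(1-\varepsilon')a_j=(1-\varepsilon')(\beta\Gamma_j-a_j)+\varepsilon'\beta\Gamma_j\le\beta(\Phi+\varepsilon'\Gamma).$$

Since $\varepsilon'$ and $\eta$ can be taken arbitrarily small, this proves the upper bound in (ii).

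Under the hypothesis of (iii), we have $a_1\ge(\Gamma_1+\varepsilon)\beta$ and $a_2/\beta\to\infty$. If $\varepsilon'$ and $\eta$ are small enough, the last term of (8) tends to $0$. This proves (iii) for $L\le\beta^2$.

### 5.4. Upper bound for $L\ge\beta^2$

**Lemma 5.** *Uniformly in $L$, we have $t_{\mathrm{rel}}\le Ne^{C\beta}$ and, for every $\phi$,*

$$\min_{a\in\mathbb R}\|(\phi-a)1_\Omega\|^2\le(1+o(1))\,N\,\mathcal E(\phi).$$

*Proof.* Let $\Omega'$ be either $E$ or $\Omega$. Consider the following continuous time chain on $\Omega'$. Each cluster is deleted at rate $1$. Each set $\gamma$ that can be added as a new cluster, without leaving $\Omega'$, is added at rate $e^{-\beta U(\gamma)}$. This chain is reversible for $\mu(\cdot\mid\Omega')$. Its Dirichlet form is $\mathcal D/\mu(\Omega')$, where

$$\mathcal D(\phi)=\sum_{x\in\Omega'}\mu(x)\sum_{\gamma\text{ cluster of }x}(\phi(x)-\phi(x\setminus\gamma))^2 .$$

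We bound its spectral gap by the usual contraction argument [4, 5]. Let $f$ be a non constant eigenfunction of its generator $\mathcal L$, with eigenvalue $-\lambda$. Normalize $f$ so that $|f(x\cup\gamma)-f(x)|\le|\gamma|$ for all allowed additions, with $f(x\cup\gamma)-f(x)=|\gamma|$ for one of them.

For this pair, a move available both at $x$ and at $x\cup\gamma$ contributes a non positive amount to $\mathcal Lf(x\cup\gamma)-\mathcal Lf(x)$. The other moves are the deletion of $\gamma$ and additions to $x$ of sets $\gamma'$ within distance $1$ of $\gamma$. By (3),

$$-\lambda|\gamma|\le-|\gamma|+\sum_{d(\gamma',\gamma)\le1}|\gamma'|e^{-\beta U(\gamma')}\le-(1-o(1))|\gamma| .$$

Thus $\min_a\|(\phi-a)1_{\Omega'}\|^2\le(1+o(1))\mathcal D(\phi)$.

To compare $\mathcal D$ with $\mathcal E$, erase $\gamma$ in the order $v_1,v_2,\dots$ given by Lemma 8, and put $x_k=x\setminus\{v_1,\dots,v_k\}$. Then

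$$\mu(x)\le e^{\beta d_k}\min(\mu(x_k),\mu(x_{k+1})),$$

where $d_k=C-bk/2$ if $\Omega'=E$, and $d_k=-bk/4$ if $\Omega'=\Omega$.

The set $\{v_1,\dots,v_{k+1}\}$ is connected by steps of bounded length. Given the pair $(x_k,x_{k+1})$, there are therefore at most $C^k$ possibilities for this set, and it determines $(x,\gamma)$. Minkowski's inequality gives

$$\sqrt{\mathcal D(\phi)}\le\sqrt{N\mathcal E(\phi)}\ \sum_{k\ge0}\big(C^ke^{\beta d_k}\big)^{1/2}.$$

The series is at most $e^{C\beta}$ in the first case, and it is $1+o(1)$ in the second. ∎

Now let $L\ge\beta^2$. Take $\phi$ with $\mathcal E(\phi)=1$ and $\mu(\phi1_\Omega)=0$. Since $\mu(\Omega^c)\le\frac12$ by (3), we have $\|\phi\|^2\le2\|\bar\phi\|^2$. Lemma 5 gives

$$\|\phi1_\Omega\|^2\le(1+o(1))N,\qquad \|\phi\|^2\le Ne^{C\beta}. \tag{9}$$

Let $\theta$ be as in Lemma 12 (ii), and put $q_k=\|\phi1_{\iota\ge k}\|$. If $\iota(x)\ge k\geq1$, write $\phi(x)$ as the average, over the one site clusters $\{v\}$ of $x$, of

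$$[\phi(x)-\phi(x\setminus\{v\})]+\phi(x\setminus\{v\}).$$

Removing $v$ lowers $U$ by $\alpha$ and $\iota$ by $1$. Jensen's inequality therefore yields

$$q_k\le\sqrt{N/k}+\sqrt{Ne^{-\beta\alpha}/k}\ q_{k-1}.$$

For $k\ge\theta N/2$ this implies $q_k\le C+q_{k-1}/2$. Iterating and using (9), we get

$$\|\phi1_{\iota\ge\theta N}\|\le 2C+2^{-\theta N/3}\|\phi\|\le C'. \tag{10}$$

The remaining set is $B=\{\iota<\theta N\}\setminus\Omega$. We claim that every $h\in\mathcal H$ satisfies

$$\|\bar h1_B\|^2\le N^Ce^{\beta}2^{-L}\|\bar h\|^2. \tag{11}$$

For rational $b$, this follows from Lemma 3 and Lemma 12 (ii). For irrational $b$, take $h$ non decreasing in $U$. The same two lemmas apply to the positive part $\bar h^+$. The negative part satisfies $\bar h^-(x)\le\bar h^-(x\setminus\gamma)$ for each cluster $\gamma$ of $x$. So, by (3),

$$\|\bar h^-1_{\Omega^c}\|^2\le\sum_{|\gamma|\ge L}e^{-\beta U(\gamma)}\|\bar h^-\|^2\le N2^{-L}\|\bar h\|^2 .$$

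This proves (11).

Since $L\ge\beta^2$, we have $N^Ce^{C\beta}2^{-L}\to0$. Splitting the scalar product over the three sets and using (9), (10) and (11), we obtain

$$|\langle\bar h,\phi\rangle|\le(1+o(1))\sqrt N\,\|\bar h\| .$$

By (2), $\rho_{\mathrm{en}}\le(1+o(1))N$. This completes the proof of Theorem 2. ∎

## 6. Concluding remarks

Monotonicity cannot be dropped from the definition of $\mathcal H$ when $b$ is irrational. In that case $\ominus$ is the only configuration of energy exactly $bN$, so $h=1_{\{\ominus\}}$ is a function of the energy. Taking $\phi=1_{\mathcal R}$ in (2) gives

$$\rho_{\mathrm{int},h}+\tfrac12\ge ce^{\beta\Gamma}\mu(\ominus)/\mu(\mathcal R).$$

In $\mathcal R$ each plus component has bounded size and costs at least $4-b$. The last ratio is therefore at least $\exp(-CNe^{-\beta(4-b)})$, which tends to $1$ for $L\le\beta^2$.

Theorem 2 concerns functions of the energy at one time. It says nothing about statistics that use a stretch of the energy trajectory, such as the time spent without a change of energy. We have also not treated integer values of $2/b$, or dimensions above two.

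## A. Appendix

This appendix contains the geometric lemmas. A non empty set $x$ is called *thick* if each of its sites has at least three neighbours in $x$. The clusters of a stable configuration are thick.

**Lemma 6.** *A thick set satisfies $|x|\ge2L$ and $U(x)\ge(2+2b)L$. There are at most $e^{Cu}$ stable configurations of energy at most $u$.*

*Proof.* Suppose that some row misses $x$, and choose such a row next to a row that meets $x$. Each site of $x$ in the latter row has its three other neighbours in $x$. So this row and the next one are full. Every column is then non constant, and both bounds follow. The same argument applies if some column misses $x$.

Otherwise every row meets $x$, in at least two sites, so $|x|\ge2L$. Let $r_1$ and $r_2$ be the numbers of rows and columns that are not full. Then $|\partial x|\ge2(r_1+r_2)$ and $|x|\ge N-r_1r_2$. Thus either $|\partial x|\ge2L$ or $|x|\ge3N/4$. In both cases $U(x)\ge(2+2b)L$ for $L\ge L_0$.

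A stable configuration of energy at most $u$ therefore has at most $u/(2L)$ clusters and at most $u/b$ sites. Choosing the sizes of the clusters, one site in each, and their shapes gives at most $2^{u/b}N^{u/(2L)}16^{u/b}\le e^{Cu}$ possibilities. ∎

**Lemma 7.** *Let $K_0=4\ell^2$ and $\delta=\min(b\ell-2,\,2-b(\ell-1))>0$. From every $x\ne o$ there is a path of at most $K_0$ flips that lowers the energy by at least $\delta$. If $x$ is unstable, it is a single flip. If $x$ is stable and $x\ne\ominus$, it rises at most $2-b$ above $U(x)$. If $x=\ominus$, it rises at most $\Gamma$.*

*Proof.* The unstable case holds because $\delta\le b$.

Let $x\ne o,\ominus$ be stable. Up to a rotation, some plus site has a minus site just above it. Consider a maximal horizontal run of such plus sites.

If the run has at least $\ell$ sites, flip $\ell$ consecutive minus sites above it, from left to right. The first flip costs at most $2-b$, and each of the others gains at least $b$. The total change is at most $2-b\ell\le-\delta$.

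If the run has $k<\ell$ sites, the two sites that flank it in its row are minus. Indeed, a flanking plus site would have a plus site above it by maximality. The minus site above that end of the run would then have two plus neighbours, contrary to stability. Now flip the sites of the run from left to right. Each of the first $k-1$ flips costs at most $b$, and the last gains at least $2-b$. The path rises at most $(k-1)b<2-b$, and the total change is at most $kb-2\le-\delta$.

From $\ominus$, grow a plus rectangle through the shapes $1\times1$, $1\times2$, $2\times2,\dots,2\ell\times2\ell$, filling each new layer site by site. A layer of length $k$ costs $2-b$ at its first site and $2-bk$ in all. The highest rectangle is thus $(\ell-1)\times\ell$. The highest point of the path lies $2-b$ above it, at height $\Gamma$. The total change is $-4\ell(b\ell-2)\le-\delta$. ∎

**Lemma 8.** *Every connected set $\gamma$ has an enumeration $v_1,v_2,\dots$ such that, for $k\ge1$, the site $v_{k+1}$ is within distance $C$ of $\{v_1,\dots,v_k\}$, and*

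$$\Delta_k:=U(\gamma\setminus\{v_1,\dots,v_k\})-U(\gamma)\le C-bk/2 .$$

*If $|\gamma|<L$, we can require in addition that $\Delta_k\le-bk/4$ for all $k$.*

*Proof.* Let $y$ be any configuration and $v\in y$. Let $n_r$ be the number of sites of $y$ within graph distance $r$ of $v$. Erasing these sites changes $U$ by at most $-bn_r+4(n_{r+1}-n_r)$. Since $1\le n_r\le(2r+1)^2$, some $r\le r_0(b)$ satisfies $n_{r+1}\le(1+b/8)n_r$. For this radius the change is at most $-bn_r/2$.

Erase $\gamma$ by a succession of such balls. After the first one, take for $v$ a remaining site adjacent to an erased site, which exists because $\gamma$ is connected. The balls have bounded size, so the distance condition holds and $\Delta_k\le C_0-bk/2$ for some constant $C_0$.

Now let $|\gamma|<L$. By Lemma 6 no subset of $\gamma$ is thick. So $\gamma$ can be erased in an order in which each step gains at least $b$. Put $k_0=\lceil4C_0/b\rceil$. If $|\gamma|\le4k_0$, this order has all the required properties.

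Otherwise, follow this order until the erased set first has a connected component $D$ with at least $k_0$ sites. One step merges at most four components, so $|D|\le4k_0$. When a site of $D$ was erased, its previously erased neighbours were all in $D$. Hence $D$ alone can be erased from $\gamma$, in the same order, with a gain of at least $b$ at each step.

Erase $D$ in this way, and then continue with balls as above. For $k\le|D|$ we have $\Delta_k\le-bk$. For $k\ge|D|\ge k_0$ we have $\Delta_k\le C_0-bk/2\le-bk/4$. ∎

## B. Appendix

This appendix contains the counting lemmas. They do not involve $\beta$, and $L$ is assumed large, depending on $\eta$ and $K$. Since $|\partial x|$ is even, $U$ takes its values in $\mathbb G=2\mathbb Z+b\mathbb Z$. A single site has energy $\alpha$. A *domino*, made of two adjacent sites, has energy $\alpha'=6+2b$.

**Lemma 9.** *There is $C_1\ge1$ such that, for every $w\in\mathbb G$ with $w\ge C_1$, some integers $i\ge0$ and $0\le j\le C_1$ satisfy $w\le i\alpha+j\alpha'\le w+\eta$.*

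*Proof.* Since $2=2\alpha-\alpha'$ and $b=\alpha-4$, we have $\mathbb G=\alpha\mathbb Z+\alpha'\mathbb Z$. If $b$ is rational, $\mathbb G/\alpha\mathbb Z$ is a finite group generated by $\alpha'$. If $b$ is irrational, the positive multiples of $\alpha'$ are dense modulo $\alpha$. In both cases a bounded range of $j\ge0$ suffices, with $i\in\mathbb Z$. Then $i\ge0$ as soon as $w$ is large. ∎

**Lemma 10.** *There is $C_2$ such that, if $w\in\mathbb G$ and $C_1\le w\le u\le N/C_2$, then*

$$\#\{y:\ U(y)=u-w\}\le N^C\,(C_2u/N)^{w/\alpha}\,W(u).$$

*Proof.* A *slot* is the centre of a block together with its right neighbour. Distinct slots are not adjacent. A configuration $y$ of energy $u-w$ has at most $u/b$ sites. If $C_2$ is large, at least $N/20$ slots are therefore at distance at least $2$ from $y$.

Take $i,j$ from Lemma 9. Fill the first $j$ of these slots. Then fill the left site of any $i$ among the next $n=\lceil N/30\rceil$. Each configuration obtained is counted by $W(u)$ and has at most $n'=\lfloor2u/b\rfloor$ sites. It arises in at most $N^j\binom{n'}i$ ways. As $i\le n'\le n$,

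$$\#\{y:\ U(y)=u-w\}\le N^j\binom{n'}{i}\binom ni^{-1}W(u)\le N^j(n'/n)^i\,W(u).$$

The result follows from $n'/n\le C_2u/N\le1$ and $i\ge w/\alpha-C$. ∎

**Lemma 11.** *Let $L\to\infty$ and $u\in\mathbb G$, with $u/N\to\xi\in(0,2+b/2)$. Then $\ln W(u)\ge NS(\xi)-o(N)$.*

*Proof.* Fix a small $\varepsilon>0$, and put $k=\lceil5\varepsilon L/\xi\rceil$. Consider $x$ with $\xi+\varepsilon<U(x)/N<\xi+3\varepsilon$. Give each site of $x$ a weight equal to $b$ plus its number of plus neighbours. The weights add up to $U(x)$, so some band of $k$ consecutive rows has weight at least $5\varepsilon N$. Emptying this band lowers the energy by at least $5\varepsilon N-2L$, which brings it below $u-C_1$.

Empty the band site by site and row after row. Stop as soon as the energy is at most $u-C_1$. It then equals $u-w$, with $w\in\mathbb G\cap[C_1,C_1+5]$. At least $\varepsilon N/6$ sites have been erased, so the first three rows of the band are empty. Insert in the second row, at mutual distance at least $2$, the boundedly many single sites and dominoes given by Lemma 9.

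The result is counted by $W(u)$, and it agrees with $x$ outside the band. It thus arises from at most $L2^{kL}$ configurations $x$. By (4),

$$\liminf N^{-1}\ln W(u)\ge S(\xi+2\varepsilon)-(5\varepsilon/\xi)\ln2 .$$

Let $\varepsilon\to0$. ∎

**Lemma 12.** *The following holds for large $L$.*

(i) *For every $\varepsilon>0$ there are $\theta,c>0$ such that $\pi(\{U\ge\varepsilon N,\ \iota<\theta N\})\le e^{-cN}$.*

(ii) *There is $\theta>0$ such that $\pi(\{\iota<\theta N\}\setminus\Omega)\le N^C2^{-L}$.*

(iii) *$\pi(B_1)\le e^{-\kappa L\ln L+CL}$ and $\pi(B_2)\le e^{-sN+o(N)}$.*

*Proof.* We begin with (i). If $\iota(x)<\theta N$, then $|\partial x|\le3|x|+\theta N$. We always have $|\partial x|\le4(N-|x|)$. Averaging these bounds with weights $(4-b)/7$ and $(3+b)/7$ gives

$$U(x)/N\le(12+4b)/7+\theta .$$

For $\theta\le1/14$ this is at most $\xi_1=2+b/2-1/7$. The minimizers for $S(\xi)$, with $\xi\in[\varepsilon,\xi_1]$, lie in some interval $[-t_0,t_0]$.

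Let $|t|\le t_0$. Under $\mu_t$, given the spins outside a block, the probability that its centre is its only minus spin is at least some $q=q(t_0)>0$. So $\iota$ stochastically dominates a binomial variable with parameters $\lceil N/10\rceil$ and $q$. With $\theta=q/20$, we get $\mu_t(\iota<\theta N)\le e^{-2cN}$ for some $c>0$. Consequently

$$\#\{U=u,\ \iota<\theta N\}\le e^{tu}Z(t)e^{-2cN}.$$

Along any sequence with $u/N\to\xi\in[\varepsilon,\xi_1]$, take for $t$ a minimizer for $S(\xi)$. By Lemma 11, the right hand side is at most $W(u)e^{-2cN+o(N)}$. Compactness of $[\varepsilon,\xi_1]$ gives (i).

For (ii), choose $\varepsilon$ such that $16(C_2\varepsilon)^{b/\alpha}\le\frac12$. The levels $u\ge\varepsilon N$ are covered by (i). For $u\le\varepsilon N$, remove a cluster $\gamma$ with at least $L$ sites and apply Lemma 10 with $w=U(\gamma)\ge b|\gamma|$. This gives

$$\#(\{U=u\}\setminus\Omega)\le N^CW(u)\sum_{k\ge L}N16^k(C_2\varepsilon)^{bk/\alpha}\le N^{C'}2^{-L}W(u).$$

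We turn to (iii). The set $B_2$ has at most $N^C$ elements, all of energy $bN+O(1)$. The bound on $\pi(B_2)$ thus follows from Lemma 11.

A stable configuration has no one site cluster, so $\iota\le5K$ on $B_1$. By (i), the levels $u\ge\varepsilon N$ contribute at most $e^{-cN}$ to $\pi(B_1)$, for any fixed $\varepsilon>0$.

By Lemma 6, $B_1$ meets only levels $u\ge(2+2b)L$, and it has at most $N^Ce^{Cu}$ points on such a level. For $u\le N/C_2$, Lemma 10 with $w=u$ gives $W(u)\ge N^{-C}(N/(C_2u))^{u/\alpha}$. The share of $B_1$ in this level is therefore at most

$$\exp\Big(C_3u-\frac u\alpha\ln\frac Nu\Big)$$

for some constant $C_3$. If $\varepsilon$ is small enough, this expression decreases in $u$ on $(0,\varepsilon N]$. Its value at $u=(2+2b)L$ is $e^{-\kappa L\ln L+O(L)}$, which ends the proof. ∎
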